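# Hidden Convexity and Approximation Threshold for Optimal Power Flow Problem: Mesh Networks with Fixed Voltage Magnitudes and Load Over-Satisfaction

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper studies the optimal power flow (OPF) problem on AC networks of arbitrary topology. Voltage magnitudes are fixed, bus injections have only upper limits (load over-satisfaction), and the line limits obey an explicit angle condition. That condition holds, for example, if all limits are at most 30° and all ratios $r/x$ are at most 0.57. First, we show that the substitution $z_k=e^{\kappa\theta_k}$, where $\kappa$ is determined by the individual lines, turns the feasible set into a convex cone. Feasibility and maximum loadability can therefore be solved globally in polynomial time, to any tolerance, however congested the network is. Second, for nonnegative, nondecreasing, convex costs, a single convex program returns a feasible point whose cost is at most $e^{\kappa D}$ times the global minimum, where $D$ bounds the angle difference between generators. Third, every smaller constant is NP-hard to guarantee, already when all lines have the same ratio $r/x$. Finally, feasibility is shown to become NP-hard if some voltage magnitudes may vary in an arbitrarily narrow band.**

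## I. Introduction

The optimal power flow (OPF) problem asks for the cheapest operating point of a power network that obeys the AC power flow equations and the equipment limits. Finding even a feasible point is NP-hard, and it remains so when all voltage magnitudes are fixed [1], [2]. Much effort has therefore gone into identifying instances that convex optimization can solve, notably through the semidefinite programming (SDP) relaxation studied in [3].

A common hypothesis is that loads may be over-satisfied. Under it, conic relaxations are exact for acyclic networks and for mesh networks with enough controllable phase shifters [4], [5]. The paper [6] replaces this hypothesis by an angle condition for acyclic networks with fixed magnitudes. The survey [7] identifies general AC mesh networks as the unresolved case.

The paper [8], by Madani, Sojoudi and Lavaei, is the starting point of this work. It asks whether a few convex programs can deliver a global or near-global solution on a mesh network, and how the difficulty of OPF depends on the topology. It shows that equivalent formulations can behave differently once relaxed. With voltage-difference line limits and with some injection limits removed, it proves exactness when all cycles are edge-disjoint triangles. It also shows that the injection region of a longer lossless ring with fixed magnitudes is non-convex. For general networks it proposes a reactive power penalty. This often works well, but it has no a priori guarantee, and failures are reported in [9].

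Few guarantees are known for arbitrary topologies. The closest to ours is in [10, Ch. 15], where OPF with fixed magnitudes is convexified in the angles themselves. That argument needs every line angle to be below $\arctan(r/x)$, which is about 6° for a typical transmission line and zero for a lossless one (see [6]). The scheme of [11] takes time exponential in the treewidth. The convex restrictions of [12] capture a part of the feasible set.

In this work, we fix the voltage magnitudes, allow over-satisfaction, and replace the phase factor $e^{\mathrm i\theta_k}$ by the real variable $e^{\kappa\theta_k}$. Under an angle condition on the individual lines, we prove that:

- The entire feasible set is convex in the new variables on every network, with active, reactive and line limits all allowed to bind (Theorem 1).
- For nonnegative, nondecreasing, convex costs, one convex program solves OPF within the factor $e^{\kappa D}$, where $D$ bounds the angle difference between generators (Theorem 2).
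- No polynomial-time method guarantees a smaller constant unless P = NP (Theorem 5).

For this model, these results answer the first question of [8] and determine the best possible worst-case guarantee. They do not contain the exactness theorem of [8], which permits variable magnitudes. Indeed, Theorem 6 shows that variable magnitudes make feasibility NP-hard on general networks. Theorems 3 and 4 give consequences for exact power balance.

Exponential substitutions are classical elsewhere, for instance in the Cole–Hopf transformation [13] and in linearly solvable control [14]. We are not aware of an earlier use of this one for AC networks.

**Notations:** The symbol "i" is the imaginary unit, and $\theta_{lm}=\theta_l-\theta_m$. For $\kappa>0$, let $q_\kappa(d)=(1-e^{-\kappa d})/\kappa$, an increasing function of $d$.

## II. Optimal Power Flow

Let the network be connected, with buses $\mathcal N=\{1,\dots,n\}$ and lines $\mathcal L$, each line being listed in both directions. The data are as follows:

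- Bus $k$ has the voltage $v_ke^{\mathrm i\theta_k}$, where $v_k>0$ is given and $\theta_k\in\mathbb R$ is unknown. Its net injections have upper limits $\overline P_k,\overline Q_k\in\mathbb R\cup\{+\infty\}$. At a load bus, $\overline P_k$ is minus the demand.
- Line $(l,m)$ has the admittance $y_{lm}=g_{lm}-\mathrm ib_{lm}\ne0$ with $g_{lm},b_{lm}\ge0$, and the angle limit $\gamma_{lm}=\gamma_{ml}\ge0$. Its *loss angle* is $\delta_{lm}=\arctan(g_{lm}/b_{lm})\in[0,\pi/2]$, so that $\tan\delta_{lm}$ is its ratio $r/x$.
- Each bus in a nonempty set $\mathcal G$ has a convex, nondecreasing cost $f_k:\mathbb R\to[0,\infty)$. A usual cost curve is continued by a constant below the minimum output. Generators with zero cost need not be included in $\mathcal G$.

With $a_{lm}=v_lv_m|y_{lm}|$, the powers entering line $(l,m)$ at bus $l$ are the following functions of $t=\theta_{lm}$:

$$P_{lm}(t)=g_{lm}v_l^2+a_{lm}\sin(t-\delta_{lm}),\qquad Q_{lm}(t)=b_{lm}v_l^2-a_{lm}\cos(t-\delta_{lm}).\tag{1}$$

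Let $P_k=\sum_mP_{km}(\theta_{km})$ and $Q_k=\sum_mQ_{km}(\theta_{km})$. The OPF problem is

$$\begin{aligned}\min_{\theta\in\mathbb R^n}\quad&F(\theta)=\sum_{k\in\mathcal G}f_k(P_k(\theta))\\ \text{s.t.}\quad&P_k(\theta)\le\overline P_k,\quad Q_k(\theta)\le\overline Q_k,&&k\in\mathcal N,\\ &|\theta_{lm}|\le\gamma_{lm},&&(l,m)\in\mathcal L.\end{aligned}\tag{2}$$

Its optimal value is denoted by $F^{\rm opt}$. The angles are real numbers, as in the usual polar formulation, so states that wind by a multiple of $2\pi$ around a cycle are excluded. No such states exist if the network has a cycle basis in which the limits along each cycle sum to less than $2\pi$.

### A. Angle condition

**Assumption 1.** *There is an angle $\omega\in(0,\pi/2)$ such that every line satisfies*

$$0\le\omega+\delta_{lm}-\gamma_{lm},\qquad\omega+\delta_{lm}+\gamma_{lm}\le\pi,\tag{3}$$

*and every line incident to a bus with $\overline Q_k<\infty$ satisfies $\omega+\delta_{lm}+\gamma_{lm}\le\pi/2$. We set $\kappa=\tan\omega$.*

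This condition involves neither the topology, the loads nor the magnitudes of the admittances. Taking $\omega=\max\gamma_{lm}$ shows that it holds in the following cases:

- With reactive limits: lossless lines with $\gamma_{lm}\le45^\circ$, or lines with $\gamma_{lm}\le30^\circ$ and $\delta_{lm}\le30^\circ$.
- Without reactive limits: lossless lines with $\gamma_{lm}<90^\circ$, or lines with $\gamma_{lm}\le45^\circ$ and arbitrary $r/x$.

The guarantees below are strongest for the smallest admissible $\omega$, which is $\max(\gamma_{lm}-\delta_{lm})$ when this number is positive.

### B. Convexity in exponential coordinates

Set $z_k=e^{\kappa\theta_k}$. The line limits then define the convex cone

$$\mathcal Z=\{z\in\mathbb R^n:\ z>0,\ \ z_l\le e^{\kappa\gamma_{lm}}z_m\ \text{ for all }(l,m)\in\mathcal L\}.$$

We regard $P_k$ and $Q_k$ also as functions of $z$. They do not change when $z$ is scaled.

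**Lemma 1.** *Let $h$ be twice differentiable on an interval $I$, with $h''+\kappa h'\ge0$. Then $x\,h(\kappa^{-1}\ln(x/y))$ is convex on the set of $x,y>0$ with $\kappa^{-1}\ln(x/y)\in I$. Moreover,*

$$h(t)-h(t_0)\ge h'(t_0)\,q_\kappa(t-t_0),\qquad t,t_0\in I.\tag{4}$$

*If instead $h''+\kappa h'\le0$ on $I$, then (4) is reversed.*

*Proof:* The function $\varphi(u)=h(-\kappa^{-1}\ln u)$ has $\varphi''(u)=(h''+\kappa h')/(\kappa u)^2$. The function in the statement is its perspective $x\varphi(y/x)$, which is convex whenever $\varphi$ is [15, Sec. 3.2.6]. Inequality (4) and its reverse compare $\varphi(e^{-\kappa t})$ with the tangent of $\varphi$ at $e^{-\kappa t_0}$. □

**Theorem 1.** *Under Assumption 1, the following functions are convex and positively homogeneous on $\mathcal Z$:*

$$z_kP_k\ \ (k\in\mathcal N),\qquad z_kQ_k\ \ (\overline Q_k<\infty),\qquad z_kf_k(P_k)\ \ (k\in\mathcal G).$$

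*Consequently, the map $\theta\mapsto z$ is a bijection from the feasible set of (2) onto a convex cone $\mathcal C$.*

*Proof:* Differentiating (1) gives

$$P_{lm}''+\kappa P_{lm}'=\frac{a_{lm}\sin(\omega+\delta_{lm}-t)}{\cos\omega},\qquad Q_{lm}''+\kappa Q_{lm}'=\frac{a_{lm}\cos(\omega+\delta_{lm}-t)}{\cos\omega}.\tag{5}$$

For $|t|\le\gamma_{lm}$, Assumption 1 makes the first expression nonnegative, and also the second if $\overline Q_l<\infty$. By Lemma 1, $z_lP_{lm}$ and the relevant functions $z_lQ_{lm}$ are convex on $\mathcal Z$. The factor $z_l$ is the same for all lines at bus $l$. Summing over these lines proves the convexity of $z_lP_l$ and $z_lQ_l$.

A convex, positively homogeneous function is subadditive. Hence, for $z,z'\in\mathcal Z$,

$$P_k(z+z')\le\frac{z_k}{z_k+z_k'}P_k(z)+\frac{z_k'}{z_k+z_k'}P_k(z').\tag{6}$$

Since $f_k$ is nondecreasing and convex, (6) also holds with $f_k(P_k)$ in place of $P_k$. Thus $z_kf_k(P_k)$ is subadditive and homogeneous, and therefore convex.

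Finally, the finite bus limits are equivalent to the convex homogeneous inequalities $z_kP_k-\overline P_kz_k\le0$ and $z_kQ_k-\overline Q_kz_k\le0$. □

**Remark 1.** *Theorem 1 covers all four capacity constraints compared in [8]. At fixed magnitudes, a limit on the voltage difference or on the apparent power is an angle limit. A limit on the active flow adds the convex constraint $z_lP_{lm}\le P_{lm}^{\max}z_l$ in each direction.*

Solutions may be irrational, so complexity statements need a tolerance.

**Definition 1.** *A point is $\eta$-feasible if it violates each constraint of (2) by at most $\eta$. A guarantee is attained in polynomial time if an algorithm, in time polynomial in the input length and $\log(1/\eta)$, either correctly reports infeasibility or returns an $\eta$-feasible point that meets the guarantee within $\eta$. Here the data are rational, the costs are piecewise linear or piecewise quadratic, and $\kappa$ is a fixed rational number.*

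**Corollary 1.** *Under Assumption 1, the following problems can be solved globally in polynomial time on every network:*

a) *the feasibility of (2);*

b) *maximum loadability, that is, finding the largest $\xi$ in a given interval for which the limits $\overline P_k-\xi d_k$ and $\overline Q_k-\xi d_k'$ can be met, where $d_k,d_k'\ge0$;*

c) *the minimization of $\max_{k\in\mathcal G}f_k(P_k)$ over the feasible set.*

*Proof:* Part (a) is a convex feasibility problem by Theorem 1, and its running time is verified in the appendix. Parts (b) and (c) follow by bisection, since each trial value only changes the upper limits. □

### C. A five-bus ring

Theorem 1 is consistent with the non-convex injection regions found in [8], because the weights in (6) differ from bus to bus. The following example, which follows the idea of [8, Theorem 4], shows what the new coordinates gain.

Take a lossless five-bus ring with $a_{lm}=1$, $\gamma_{lm}=30^\circ$ and no reactive limits. The flow vectors

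$$\left(\tfrac12,-\tfrac12,\tfrac12,-\tfrac12,0\right)\quad\text{and}\quad\left(\tfrac12,-\tfrac12,\tfrac12,0,-\tfrac12\right)$$

around the ring are both realizable. Let $\overline P$ be the average of their injection vectors. Since $\sum_k\overline P_k=0$, a feasible point must have $P=\overline P$. Its flows then equal $(\frac12,-\frac12,\frac12,-\frac14,-\frac14)$ plus a circulation, and the limits of the first two lines force that circulation to vanish. The line angles sum to $30^\circ-2\arcsin\frac14\ne0$, so the instance is infeasible.

The SDP relaxation is feasible for this instance, with any of the four capacity constraints, because it accepts the average of two rank-1 matrices. So is every relaxation that is jointly convex in its variables and $\overline P$. In contrast, the cone $\mathcal C$ is empty.

## III. Weighted Convex Program

The total cost $F$ need not be convex in $z$. By Theorem 1, it becomes convex when its $k$th term is multiplied by $z_k$. This section bounds the effect of that change.

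### A. Near-global solution from one convex program

**Definition 2.** *For a vector $x$, let $\operatorname{osc}(x)=\max_{k\in\mathcal G}x_k-\min_{k\in\mathcal G}x_k$. The generator diameter $D$ is the largest shortest-path distance between two buses of $\mathcal G$ when line $(l,m)$ has length $\gamma_{lm}$.*

Every feasible $\theta$ has $\operatorname{osc}(\theta)\le D$. Let $\hat\theta$ be any estimate of the generator angles, for example zero, and set $w_k=e^{-\kappa\hat\theta_k}$.

**Weighted convex program:**

$$\min_{z\in\mathcal C}\ \ \Phi(z)=\sum_{k\in\mathcal G}w_kz_k\,f_k(P_k(z))\qquad\text{s.t.}\quad w_kz_k\ge1,\ \ k\in\mathcal G.\tag{7}$$

**Theorem 2.** *Suppose that Assumption 1 holds and (2) is feasible. Then (7) is a convex program and has a solution. Its optimal value $\Phi^{\rm opt}$ and the angles $\theta^c$ of any solution satisfy the following:*

a) *The point $\theta^c$ is feasible for (2), and for every feasible $\theta$,*

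$$F(\theta^c)\le\Phi^{\rm opt}\le e^{\kappa\operatorname{osc}(\theta-\hat\theta)}F(\theta).\tag{8}$$

b) *If $\hat\theta=0$, then $F(\theta^c)\le e^{\kappa D}F^{\rm opt}$, and this guarantee is attained in polynomial time.*

*Proof:* Convexity and the feasibility of $\theta^c$ follow from Theorem 1. Scaling $z$ down until $\min_{k\in\mathcal G}w_kz_k=1$ does not increase $\Phi$. The points of $\mathcal C$ with this normalization form a compact set, because the network is connected. Hence a solution exists.

The first inequality in (8) holds because $f_k\ge0$ and $w_kz_k\ge1$. Given a feasible $\theta$, add a constant to all angles so that $\min_{k\in\mathcal G}(\theta_k-\hat\theta_k)=0$. The corresponding $z$ is feasible for (7) and satisfies $w_kz_k\le e^{\kappa\operatorname{osc}(\theta-\hat\theta)}$ on $\mathcal G$. This gives the second inequality.

Part (b) follows by taking $\theta$ optimal. The running time is verified in the appendix. □

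The bound (8) is usually better than $e^{\kappa D}$, since it involves only the error of the estimate at the true optimum. Table I gives some values. Inequality (8) also shows that repeating (7) with $\hat\theta=\theta^c$ never increases the cost.

| Line limit | $\kappa$ | osc $=2^\circ$ | osc $=10^\circ$ | osc $=30^\circ$ |
|---|---|---|---|---|
| 10° | 0.075 | 1.003 | 1.013 | 1.040 |
| 15° | 0.164 | 1.006 | 1.029 | 1.089 |
| 30° | 0.451 | 1.016 | 1.082 | 1.267 |

TABLE I: The factor in (8) for $r/x=0.1$, on a network of any size and topology.

**Corollary 2.** *Under the hypotheses of Theorem 2 and for any $\varepsilon>0$, at most $(1+2\kappa D/\varepsilon)^{|\mathcal G|-1}$ programs of the form (7) yield a feasible point of cost at most $e^{\varepsilon}F^{\rm opt}$.*

*Proof:* Fix one generator angle and its estimate at zero. Let each of the other estimates run over the points $-D+j\varepsilon/\kappa$, $j=0,1,\dots$, of $[-D,D]$. Rounding the optimal angles down to this grid gives $\operatorname{osc}(\theta^{\rm opt}-\hat\theta)\le\varepsilon/\kappa$. Now apply (8). □

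**Remark 2.** *The weighting resembles the reactive power penalty of [8]. Consider a lossless network with a common price $c$ and exactly met loads, and measure the angles from their load-weighted mean. For $\hat\theta=0$, the term of $\Phi$ of first order in $\kappa$ is $\kappa c\sum a_{lm}\theta_{lm}\sin\theta_{lm}$, summed once over each line. Up to a constant and terms of fourth order in the angles, this equals $\kappa c\sum_kQ_k$. This comparison is not used in any proof.*

### B. Exact power balance

The next theorem locates any over-satisfaction that remains.

**Theorem 3.** *Suppose that Assumption 1 holds, there are no reactive limits, and $\gamma_{lm}+\delta_{lm}<\pi/2$ on every line. Fix the angles on a nonempty set $\mathcal S\subseteq\mathcal N$ at their values in some feasible point. Let $\theta^+$ solve the convex program of maximizing $\sum_kz_k$ over the points of $\mathcal C$ with these angles. Then:*

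a) *Every bus $k\notin\mathcal S$ either has $P_k(\theta^+)=\overline P_k$ or has a line with $\theta^+_{km}=\gamma_{km}$.*

b) *If a feasible $x$ with the prescribed angles has $P_k(x)=\overline P_k$ for all $k\notin\mathcal S$, then $\theta^+=x$.*

*Proof:* Each $P_{lm}$ is strictly increasing on $[-\gamma_{lm},\gamma_{lm}]$. If (a) failed at $k$, a small increase of $\theta_k^+$ would respect the line limits and the limit at $k$, and it would increase no other injection. This contradicts maximality.

For (b), suppose that $\max_k(\theta_k^+-x_k)>0$. The set where the maximum is attained is disjoint from $\mathcal S$, so it contains a bus $k$ with a neighbor outside it. Then $\theta^+_{km}\ge x_{km}$ for every neighbor $m$, strictly for at least one. This gives $P_k(\theta^+)>\overline P_k$, a contradiction. Hence $\theta^+\le x$, and maximality forces equality. □

To apply Part (a) after Theorem 2, take $\mathcal S=\mathcal G$, keep the angles $\theta^c$ there, and lower $\overline P_k$ to $P_k(\theta^c)$ on $\mathcal G$. The cost does not increase, and outside $\mathcal G$ a load can be over-satisfied only at the leading end of a congested line.

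With $\mathcal S$ a single slack bus, Part (b) shows that one convex program finds the solution of the lossy active power flow equations whenever a solution exists within the line limits. A convex program for the lossless case appears in [16]. Uniqueness results based on this kind of monotonicity appear in [17], [18].

The same convexity bounds the error of a local solver when lower limits are present.

**Theorem 4.** *Suppose that Assumption 1 holds, and add to (2) arbitrary lower limits on $P_k$ and $Q_k$, possibly equal to the upper limits. Let $x$ be a Karush–Kuhn–Tucker point of the resulting problem whose active and reactive nodal prices $\nu_k$ and $\lambda_k$ are all nonnegative. Then every feasible $\theta$ of that problem satisfies*

$$F(x)\le e^{\kappa\operatorname{osc}(\theta-x)}F(\theta)\le e^{2\kappa D}F(\theta).$$

*Proof:* Put $f_k=0$ outside $\mathcal G$. The price $\nu_k$ is a subgradient of $f_k$, plus the multiplier of the upper active limit, minus that of the lower one. The price $\lambda_k$ is the corresponding difference for the reactive limits. Write $\Delta P_k=P_k(\theta)-P_k(x)$, and define $\Delta Q_k$ likewise. Convexity and complementary slackness give

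$$\nu_k\Delta P_k+\lambda_k\Delta Q_k\le f_k(P_k(\theta))-f_k(P_k(x)).\tag{9}$$

Let $u_k=e^{\kappa(\theta_k-x_k)}$. Applying (4) to each line at bus $k$ yields

$$\kappa u_k\Delta P_k\ge\sum_mP_{km}'(x_{km})(u_k-u_m)=\nabla P_k(x)^Tu.$$

The same holds for $Q_k$ if $\lambda_k>0$, because then $\overline Q_k<\infty$. Let $\mu_{lm}\ge0$ be the multiplier of $\theta_{lm}\le\gamma_{lm}$. By stationarity,

$$\kappa\sum_ku_k(\nu_k\Delta P_k+\lambda_k\Delta Q_k)\ge\sum_{(l,m)\in\mathcal L}\mu_{lm}(u_m-u_l).$$

If $\mu_{lm}>0$, then $\theta_{lm}\le\gamma_{lm}=x_{lm}$, so $u_l\le u_m$. The right side is therefore nonnegative. Together with (9), this gives $\sum_{\mathcal G}u_kf_k(P_k(x))\le\sum_{\mathcal G}u_kf_k(P_k(\theta))$. The claim follows because $f_k\ge0$. □

## IV. Limits of Polynomial-Time Methods

One might hope that a stronger relaxation would improve the factor in Theorem 2. The following theorem rules this out in the worst case.

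**Theorem 5.** *Fix $D>0$ and angles $0\le\delta<\gamma$ with $\gamma+\delta<\pi/2$ and $\tan\delta$ rational. Let $\kappa=\tan(\gamma-\delta)$. Consider the feasible instances of (2) with:*

- *unit voltage magnitudes, no reactive limits and piecewise linear costs;*
- *loss angle $\delta$ and angle limit at most $\gamma$ on every line;*
- *generator diameter at most $D$.*

*For every constant $1\le\alpha<e^{\kappa D}$, it is NP-hard to find a feasible point of cost at most $\alpha F^{\rm opt}$. This remains true if a tolerance of $2^{-n}$ is allowed in the constraints and the cost.*

*Proof:* See the appendix. □

These instances satisfy Assumption 1 with $\omega=\gamma-\delta$ and with every slightly larger $\omega$. Hence, unless P = NP, the infimum of the ratios attainable for them in polynomial time is exactly

$$\exp\big(D\tan(\gamma-\delta)\big).$$

This threshold tends to 1 as $\gamma$ decreases to $\delta$, which is the boundary of the convex regime in [10].

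Theorem 1 has two modeling hypotheses. If over-satisfaction is dropped, feasibility with dispatchable generators is strongly NP-hard even for fixed magnitudes [1]. The other hypothesis cannot be dropped either.

**Theorem 6.** *Fix $\gamma\in(0,\pi/2)$ and $\rho>0$. Consider lossless networks with angle limits at most $\gamma$, upper active limits only, and no reactive limits. If some magnitudes $v_k$ are variables in $[1,1+\rho]$ and the others equal 1, then deciding feasibility is NP-hard.*

*Proof:* See the appendix. □

## V. Conclusions

With fixed voltage magnitudes, load over-satisfaction and the angle condition of Assumption 1, the feasible set of OPF is a convex cone in the variables $e^{\kappa\theta_k}$ on every network. For nonnegative, nondecreasing, convex costs, one convex program then gives a feasible point within the factor $e^{\kappa D}$ of the global optimum. No polynomial-time method guarantees a smaller constant unless P = NP. Variable magnitudes make feasibility NP-hard, so an extension to them must add hypotheses or weaken the conclusion. The numerical performance of (7) on benchmark systems has not been tested here.

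## Appendix

*Running time in Corollary 1 and Theorem 2:* Feasibility is the special case of zero costs, so it suffices to treat (7) with $\hat\theta=0$. Continue each function $\varphi$ of Lemma 1 beyond its interval by its tangent lines. The functions of Theorem 1 are unchanged on $\mathcal Z$ and become convex on the whole positive orthant.

By (3), $\gamma_{lm}\le\pi/2$. Hence a normalized solution of (7) lies in the box $B=[1/M,M]^n$, where $M=\lceil e^{2\kappa n}\rceil$. For a number $c$, let $\Psi_c(z)$ be the maximum of

$$\Phi(z)-c,\quad z_k(P_k-\overline P_k),\quad z_k(Q_k-\overline Q_k),\quad z_l-e^{\kappa\gamma_{lm}}z_m,\quad 1-z_j$$

over all finite limits, all lines and all $j\in\mathcal G$. This function is convex on $B$, has a Lipschitz constant of polynomial bit length, and can be evaluated to any precision in polynomial time.

The ellipsoid method [19] therefore either certifies $\min_B\Psi_c>0$ or finds $z\in B$ with $\Psi_c(z)\le\eta'$, in time polynomial in the input length and $\log(1/\eta')$. Bisect on $c$, starting from an upper bound for $\Phi$ on $B$. This either proves infeasibility or gives such a point with $c\le\Phi^{\rm opt}+\eta'$. Since $z_k\ge1/M$, its angles are $\eta$-feasible and cost at most $\Phi^{\rm opt}+\eta$, provided that $\log(\eta/\eta')$ is a sufficiently large polynomial in the input length. □

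*Subnetworks for Theorems 5 and 6:* Let $\gamma$, $\delta$ and $\kappa$ be as in Theorem 5. Unless stated otherwise, every bus has magnitude 1, and every line has the admittance $y=\tan\delta-\mathrm i$ and the limit $\gamma$. The flow function $p(t)=\tan\delta+|y|\sin(t-\delta)$ satisfies $p'>0$ and $p''+\kappa p'\ge0$ on $[-\gamma,\gamma]$.

A bus is *free* if it has no injection limit and no cost. The *draw* of a subnetwork from a terminal is the active power entering it there, minus a constant specified below. Injections are measured net of these constants, which only shifts $\overline P_k$ and the argument of $f_k$. One free bus $o$ serves as the reference, with $\theta_o=0$.

**Lemma 2.** *Let $0<\beta<\kappa$, $D>0$ and $s\in[-\gamma,\gamma]$. The following subnetworks exist, with a constant $c>0$ that does not depend on $s$ or $K$.*

a) *A **link** of offset $s$ from a bus $m$ to a free bus $m'$. Its constraints force $\theta_{m'}\le\theta_m-s$ and a nonnegative draw from $m$. If $\theta_{m'}=\theta_m-s$, they can be met with zero draw from $m$.*

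b) *A **chain** from $l$ to $m$. Its constraints force a draw of at least $c\,q_\kappa(\theta_{lm})$ from $l$ and a nonnegative draw from $m$. If $|\theta_{lm}|\le D$, they can be met with a draw of at most $c\,q_\beta(\theta_{lm})$ from $l$ and zero draw from $m$.*

c) *A **gate** of threshold $s$ on input buses $m_1,\dots,m_K$. Its constraints force nonnegative draws from the inputs and*

$$\frac1K\sum_je^{\kappa\theta_{m_j}}\ge e^{\kappa s}.\tag{10}$$

*If $|\theta_{m_j}-s|\le D$ for all $j$ and (10) holds with $\beta$ in place of $\kappa$, they can be met with zero draw from every input.*

*Proof of Part (a):* Let $\tau=(2\gamma+s)/3\in(0,\gamma]$. Use the path $m,h_1,h_2,h_3,h_4,m'$, where $h_1$ is free and

$$\overline P_{h_2}=\overline P_{h_3}=p(-\tau)+p(\tau),\qquad\overline P_{h_4}=p(-\tau)+p(-\gamma).$$

The draw from $m$ is defined as $p(\theta_{mh_1})-p(-\gamma)$, which is nonnegative.

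Since $p(\theta_{h_4m'})\ge p(-\gamma)$, the limit at $h_4$ forces $\theta_{h_3h_4}\ge\tau$. The limit at $h_3$ then forces $\theta_{h_2h_3}\ge\tau$, and the limit at $h_2$ forces $\theta_{h_1h_2}\ge\tau$. Together with the limits of the two end lines, this gives $\theta_{m'}\le\theta_m+2\gamma-3\tau=\theta_m-s$.

Conversely, the angle increments $\gamma,-\tau,-\tau,-\tau,\gamma$ along the path meet all constraints with zero draw.

*Proof of Part (b):* Choose $t_0$ and $\sigma>0$ such that $[t_0-\sigma,t_0+\sigma]\subseteq[\delta+\arctan\beta,\gamma]$. By the computation in (5), $p''+\beta p'\le0$ on this interval.

An *arc* from $l$ to $m$ consists of a new free bus $m'$, a link of offset $t_0$ from $m$ to $m'$, and the line $(l,m')$. Its draw from $l$ is defined as $p(\theta_{lm'})-p(t_0)$. Since $\theta_{lm'}-t_0\ge\theta_{lm}$, inequality (4) shows that this draw is at least $p'(t_0)q_\kappa(\theta_{lm})$. If $|\theta_{lm}|\le\sigma$, set $\theta_{m'}=\theta_m-t_0$. The reversed form of (4) then bounds the draw by $p'(t_0)q_\beta(\theta_{lm})$, with zero draw from $m$. Thus an arc has the required properties over the short range $\sigma$.

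To extend the range, take an integer $N\ge\max\{2,(e^{\beta D}-1)/(\beta\sigma)\}$ and buses $u_0=l,u_1,\dots,u_N=m$. Add an arc from $u_0$ to $u_1$. For $0<j<N$, add arcs from $u_j$ to $u_{j-1}$ and to $u_{j+1}$, and limit the total draw from $u_j$ by zero. Put $c=p'(t_0)/N$.

Write $z_j=e^{\kappa\theta_{u_j}}$. The limit at $u_j$ forces

$$\Big(1-\frac{z_{j-1}}{z_j}\Big)+\Big(1-\frac{z_{j+1}}{z_j}\Big)\le0.$$

The sequence $z_j$ is therefore convex, and $1-z_1/z_0\ge(1-z_N/z_0)/N$. This is the claimed lower bound on the draw from $l$.

Conversely, let $|\theta_{lm}|\le D$ and choose $\zeta_j=e^{\beta\theta_{u_j}}$ affine in $j$. Consecutive angles then differ by at most $(e^{\beta D}-1)/(\beta N)\le\sigma$. The draw from an interior bus is at most $p'(t_0)\big(2-(\zeta_{j-1}+\zeta_{j+1})/\zeta_j\big)/\beta=0$. The draw from $l$ is at most $p'(t_0)(1-\zeta_1/\zeta_0)/\beta=c\,q_\beta(\theta_{lm})$, and the draw from $m$ is zero.

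*Proof of Part (c):* Take a new bus $h$, a chain from $h$ to each input, and a link of offset $s$ from $h$ to $o$. Limit the total draw from $h$ by zero. The constraints force $\theta_h\ge s$ and $\sum_jq_\kappa(\theta_{hm_j})\le0$, which together give (10). For the converse, set $\theta_h=s$ and use Parts (a) and (b). □

*Proof of Theorem 5:* We use the main theorem of [20]: for each $K\ge3$, it is NP-hard to approximate the minimum vertex cover of a $K$-uniform hypergraph within any constant factor less than $K-1$.

*Constants.* By decreasing $\gamma$ and $D$ slightly, we may assume that both are rational and that still $\alpha<e^{\kappa D}$. Choose a rational $\beta\in(0,\kappa)$ with $R:=e^{\beta D}>\alpha$. Define $s$ by

$$e^{\beta s}=1+\frac{R-1}{K}.$$

As $K\to\infty$, we have $s\to0$ and

$$(K-2)\,q_\kappa(s)\to\frac{R-1}{\beta}=R\,q_\beta(D).$$

We can therefore fix $K\ge3$ and $\eta>0$ such that $s\le\min\{\gamma,D\}$ and

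$$\alpha\,c\,q_\beta(D)<(K-2)\big(c\,q_\kappa(s)-3\eta\big).\tag{11}$$

*Network.* Given a $K$-uniform hypergraph with at least one hyperedge, create a bus for each vertex $k$, with a chain from $k$ to $o$. These buses form $\mathcal G$. They have no injection limit, and their costs are $f_k=\max\{P_k-\eta,0\}$. For each hyperedge, attach a gate of threshold $s$ to its $K$ vertices.

To bound the generator diameter by $D$, join each vertex bus to one common free hub by a path through new free buses. Give the lines of each path equal limits, at most $\gamma$, that sum to $D/2$. Give them a small rational multiple of $y$ as admittance, so that each carries at most $\eta$ in absolute value. The network has size linear in that of the hypergraph.

*From a cover to an operating point.* Let $C$ be a minimum cover. Set $\theta_k=D$ for $k\in C$ and $\theta_k=0$ for the other vertices. Put the hub at $D/2$ and interpolate linearly along its paths. On every hyperedge,

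$$\frac1K\sum_ke^{\beta\theta_k}\ge\frac{R+K-1}{K}=e^{\beta s}.$$

By Lemma 2, these angles extend to a feasible point in which each vertex of $C$ costs at most $c\,q_\beta(D)$ and the others cost nothing. Hence

$$F^{\rm opt}\le|C|\,c\,q_\beta(D).\tag{12}$$

*From an operating point to a cover.* At any feasible point, (10) shows that every hyperedge contains a vertex $k$ with $\theta_k\ge s$. Its chain draws at least $c\,q_\kappa(s)$, its gates draw nonnegative amounts, and its hub path draws at least $-\eta$. Therefore

$$f_k\ge c\,q_\kappa(s)-2\eta.\tag{13}$$

*Rounding and tolerance.* Choose $t_0$ rational in Lemma 2, and round all injection limits and cost breakpoints up to rationals within $2^{-n}$. This preserves (12). The derivation of (13) for one hyperedge has a bounded number of steps, each with at most $n$ terms. Moreover, $p'$ is bounded above and away from zero near $[-\gamma,\gamma]$. Hence the rounding and a tolerance of $2^{-n}$ weaken (13) by $O(n2^{-n})$, which is less than $\eta$ for large $n$.

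Now take a point, feasible within the tolerance, whose cost is at most $\alpha F^{\rm opt}+2^{-n}$. The vertices with $f_k\ge c\,q_\kappa(s)-3\eta$ form a cover. By (11) and (12), this cover has at most $(K-2)|C|$ vertices for large $n$. Finding such a cover is NP-hard by [20]. □

*Proof of Theorem 6:* We reduce from 3-SAT. Take $\delta=0$, so that $p(t)=\sin t$ and $\kappa=\tan\gamma$. We may assume that $\gamma$ and $\rho$ are rational. As $v$ ranges over $[1,1+\rho]$, the angle

$$\psi=\arcsin\big(\sin(\gamma/2)/v\big)$$

ranges over an interval $[\psi_0-A,\psi_0+A]\subset(0,\gamma/2]$ with $A>0$. Apply Lemma 2 with $D=2A$ and with $\beta$ so close to $\kappa$ that

$$(\cosh\beta A)^{\kappa/\beta}>\cosh(\kappa A/2).\tag{14}$$

For each Boolean variable, create a free bus $w$ with variable magnitude $v$. Connect it by a link of offset $\gamma$ from $o$ to a new free bus, followed by one line to $w$. This forces $\theta_w\le0$ and permits $\theta_w=0$.

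Join $w$ by single lines to two buses $x^\pm$ with the injection limits $\pm\sin(\gamma/2)$. Add links of offsets $\pm\psi_0$ from $x^\pm$ to free buses $\ell^\pm$, which represent the two literals. The limits at $x^\pm$ force $\theta_{x^\pm}\le\pm\psi$. With $a=\psi-\psi_0\in[-A,A]$, it follows that

$$\theta_{\ell^+}\le a,\qquad\theta_{\ell^-}\le-a.\tag{15}$$

Both equalities can be attained simultaneously for every such $a$.

Attach to $\ell^+$ and $\ell^-$ a gate of threshold $\beta^{-1}\ln\cosh\beta A$. Attach to the three literal buses of each clause a gate of threshold $-A/3$.

Given a satisfying assignment, take $a=A$ for true variables and $a=-A$ for false ones, with equality in (15). The variable gates can be met by the choice of their threshold. The literal angles of each clause have mean at least $-A/3$, so the clause gates can be met by the convexity of the exponential.

Conversely, at a feasible point, (10), (14) and (15) force $|a|>A/2$ for every variable. Declare a variable true if $a>0$. By (15), every false literal has an angle below $-A/2$. By (10), every clause contains a literal whose angle is at least $-A/3$, and that literal must be true. The gap between these two values allows the injection limits to be rounded as in the proof of Theorem 5. □
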